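# A Sharp Sample Threshold for Efficiently Aligning Gaussian Clusters, under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster structure can help to align two datasets that differ by an unknown orthogonal map, but it is not known how much it helps when several clusters look alike. We study this question for Gaussian clusters with bounded means and covariances, known labels within each dataset, and an unknown correspondence between datasets. Let $N$ bound the dimension and the number of clusters, let $b$ bound the number of clusters with nearly the same covariance spectrum, and put $q=\operatorname{lcm}(1,\dots,b)$. We give a randomized algorithm that reaches inverse-polynomial Wasserstein error from $q^2e^{O(\log^3N)}$ samples per cluster, in time $q^{O(1)}e^{\operatorname{polylog}N}$. It needs no assumption on the ranks or relative positions of the clusters. Conversely, an algorithm that reaches error $N^{-2}$ from $q^2/N^2$ samples solves learning with errors (LWE) modulo $q$, even if it only handles clusters of rank at most four. If LWE is subexponentially hard, the sample threshold for subexponential-time alignment is therefore $e^{(2+o(1))b}$ whenever $\log^3N\ll b\le N^c$, for a constant $c>0$. With unlimited computation, polynomially many samples always suffice.

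## 1 Introduction

Unsupervised alignment asks for a transformation that carries one dataset onto another when no pairs of corresponding points are available. Lee, Dabagia, Dyer and Rozell [1] proposed to simplify this search by using clusters. Their hierarchical Wasserstein alignment (HiWA) optimizes jointly over an orthogonal map and a correspondence between clusters. They asked when, and how accurately, such an alignment can be found.

Their recovery criterion requires mismatched clusters to remain far apart even after each pair is optimally rotated. It therefore excludes datasets in which two clusters have the same shape. In that case the correspondence has to be read from the relative positions of the clusters, and the number of candidates can be exponential.

We determine the worst-case price of this ambiguity for Gaussian clusters, under a standard cryptographic assumption. If each cluster resembles at most $b$ clusters, then efficient alignment takes
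$$\operatorname{lcm}(1,\dots,b)^2=e^{(2+o(1))b}$$
samples per cluster, up to a factor quasipolynomial in the problem size $N$. The upper bound is unconditional and holds for every geometry. The lower bound assumes that LWE is hard and applies for $b$ up to a small power of $N$.

The least common multiple has a geometric meaning. Cyclic relabelings of look-alike clusters, with coprime cycle lengths, can combine into a rotation through $2\pi/q$. Resolving that angle takes about $q^2$ samples. With more samples, we show that the noisy geometry can be rounded to a sequence of exact combinatorial problems. With fewer, alignment can encode noisy linear equations modulo $q$, even though the requested accuracy is far coarser than $1/q$.

## 2 Background and related work

**Optimal transport with an unknown rotation.** Wasserstein Procrustes [2, 3] and HiWA [1] lead to non-convex problems that are usually attacked by local methods. Polynomial-time recovery is known in planted models where one point cloud is a noisy, permuted copy of the other [4]. Here the two samples are independent and the cluster geometry is arbitrary.

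**Isomorphism of subspace arrangements.** King, Mixon and Waldron [5] test congruence of two exactly known tuples of subspaces in polynomial time when the correspondence is given. Their invariants are traces of words, an idea going back to Specht [6]. When the correspondence is unknown, they show that the problem is at least as hard as graph isomorphism. We also use words, and we call Babai's string isomorphism algorithm [7] as a subroutine. The additional difficulty with samples is that approximate symmetries do not form a group.

**Representation theory.** Our reduction to strings uses classical Clifford theory, and the numerical decomposition of representations by averaging (see [8]). Lines with small orbits, which we construct from approximate data, also appear in recent work on exact isomorphism testing [9].

**Lattice-based hardness.** Regev [10] introduced LWE and related it to worst-case lattice problems. It implies hardness of learning Gaussian mixtures with hidden labels [11, 12]. In our problem the labels are given, so each mixture is easy to learn. The closest precedent for our lower bound is due to Bürgisser, Doğan, Makam, Walter and Wigderson [13], who reduce the closest vector problem to approximating distances between torus orbits.

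## 3 Alignment by doubling word length

**Preliminaries and notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|X|=(X^\top X)^{1/2}$. For vectors, $|\cdot|$ is the Euclidean norm. Throughout, $2\le b\le N$, $0<\varepsilon<1$, and
$$q=\operatorname{lcm}(1,\dots,b),\qquad F=\exp\!\big(C\log N\,(\log^2N+\log(1/\varepsilon))\big),$$
where $C$ is a sufficiently large absolute constant, which may differ between theorems. Recall that $q\le4^b$ and $\log q\sim b$.

An instance consists of source clusters $\mu_i=\mathcal N(m_i,\Sigma_i)$ in $\mathbb R^D$, for $i\in[S]$, and target clusters $\nu_{\pi^\star(i)}=R^\star\mu_i$. The permutation $\pi^\star$, the map $R^\star\in O(D)$ and all cluster parameters are unknown. We observe $n$ independent samples from each of the $2S$ clusters.

Let $\lambda_i$ be the sorted vector of eigenvalues of $\Sigma_i^{1/2}$. The class $\mathcal G(N,b,\varepsilon)$ contains the instances such that

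- $S,D\le N$, $|m_i|\le1$ and $\|\Sigma_i\|\le1$;
- for each $i$, at most $b$ indices $j$, including $i$, satisfy $|\lambda_i-\lambda_j|\le\varepsilon$.

For centered clusters, $|\lambda_i-\lambda_j|=\min_R\mathcal W_2(R\mu_i,\mu_j)$. Its square is, up to normalization, the population version of the pairwise cost in [1]. A pair $(\pi,R)$ is an *$\varepsilon$-alignment* if
$$\sum_i\mathcal W_2^2(R\mu_i,\nu_{\pi(i)})\le\varepsilon^2.$$

**Overview.** We represent each cluster by a real symmetric matrix of norm at most one. For centered clusters, one can think of the square root of the covariance. Given two such families $A_1,\dots,A_S$ and $B_1,\dots,B_S$, put
$$\operatorname{cost}(\pi,R)=\Big(\sum_i\|RA_iR^\top-B_{\pi(i)}\|_F^2\Big)^{1/2}.$$
We first find $\pi$ using invariants that do not depend on $R$, and then recover $R$.

**Word signatures.** Define
$$K_i=\frac{A_i}{\sqrt{2S}}\quad(i\in[S]),\qquad K_0=\Big(I-\sum_{i\ge1}K_i^2\Big)^{1/2}.$$
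For a word $w\in\{0,\dots,S\}^L$, let $K_w=K_{w_1}\cdots K_{w_L}$. Then
$$\sum_wK_wK_w^\top=\sum_wK_w^\top K_w=I.\tag{1}$$
Let $T_L$ be the matrix with rows $\operatorname{vec}(K_w)^\top$, and put $\Xi_L=(T_LT_L^\top)^{1/2}$. This matrix has rank at most $D^2$ and Frobenius norm $\sqrt D$. It is unchanged by a common rotation of the $A_i$. Primes denote the same objects built from the $B_i$.

A permutation acts on words letter by letter, fixing the letter $0$. We measure its quality by
$$d_L(\pi)=\|\pi\Xi_L\pi^{-1}-\Xi_L'\|_F.$$
These matrices are exponentially large and are only handled implicitly.

> **Algorithm 1.**
> 1. Start with all permutations that respect the classes of look-alike clusters.
> 2. Find a coset that contains $\pi^\star$ and on which $d_1$ is small.
> 3. For $L=1,2,4,\dots$, average $\Xi_L$ over the group of the current coset and keep its leading eigenspace. Use the resulting representation to shrink the coset so that $d_{2L}$ is small on it.
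> 4. After $O(\log^2N+\log(1/\varepsilon))$ rounds, take any remaining $\pi$ and construct $R$.

## 4 Theoretical guarantees for efficient alignment

The first result concerns matrices and allows arbitrary perturbations of the stated size.

**Theorem 4.1 (Alignment under perturbation).** *Let $A_i,B_i$, $i\in[S]$, be real symmetric $D\times D$ matrices of norm at most one, with $S,D\le N$. Suppose we are given a partition of $[S]$ into classes of size at most $b$, and that some class-preserving $\pi^\star$ and some $R^\star\in O(D)$ satisfy*
$$\operatorname{cost}(\pi^\star,R^\star)\le\frac1{qF}.$$
*Then a randomized algorithm finds $(\pi,R)$ of cost at most $\varepsilon$, with probability at least $0.99$, in time $(qF)^{O(1)}e^{\operatorname{polylog}N}$.*

*Proof sketch.* Averaging produces an exact representation of small dimension from approximately symmetric data. We round coordinates in this representation to $q$-th roots of unity and solve a string isomorphism problem. The error after a round is a polynomial multiple of the previous error, plus a rounding term proportional to $q$ times the *original* perturbation. Thus the factor $q$ does not compound over the rounds. (Supplement, Section B.) ∎

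**Theorem 4.2 (Sufficient sample size).** *On every instance in $\mathcal G(N,b,\varepsilon)$, a randomized algorithm finds an $\varepsilon$-alignment from $n=\lceil(qF)^2\rceil$ samples per cluster, with probability at least $0.9$, in time $(qF)^{O(1)}e^{\operatorname{polylog}N}$. Without a time bound, $N^{O(1)}\varepsilon^{-2}$ samples suffice.*

The proof is in Section C. In particular, polylogarithmic ambiguity can always be resolved to inverse-polynomial accuracy with quasipolynomial time and data.

We next show that the factor $q^2$ is needed. In the LWE problem one must recover $s\in\mathbb Z_q^k$ from pairs $(a_l,y_l)$, where the $a_l\in\mathbb Z_q^k$ are independent and uniform, and $y_l=\langle a_l,s\rangle+\vartheta_l\bmod q$ for small errors $\vartheta_l$.

**Theorem 4.3 (Hardness with fewer samples).** *Let $k$ be sufficiently large, $N\ge10k^2b^3$ and $n\le q^2/N^2$. Suppose that an algorithm with running time $t$ finds an $N^{-2}$-alignment from $n$ samples per cluster, with probability at least $0.9$, on every instance in $\mathcal G(N,b,N^{-2})$ whose clusters are centered and have rank at most four. Then LWE with dimension $k$, modulus $q$, $3kb$ equations and errors $|\vartheta_l|\le k$ can be solved with probability at least $0.8$ in time $\operatorname{poly}(t,n,N)$.*

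*Proof sketch.* Each equation becomes a cycle of planes. The correspondence determines a rotation along each edge, and the rotations around the cycle must add up to the right-hand side. The errors change the clusters too little to be detected from $n$ samples. (Supplement, Section D.) ∎

We use the following form of the *subexponential LWE assumption*. There is $c_0>0$ such that, for moduli $k^2\le q\le2^{k^{c_0}}$ and rounded Gaussian errors of standard deviation $\sqrt k$, no algorithm running in time $2^{k^{c_0}}$ recovers $s$ with probability $1/2$ from polynomially many equations.

**Corollary 4.4 (Sharp threshold).** *Under this assumption, there is $c>0$ with the following property. Let $\varepsilon=N^{-2}$, $b/\log^3N\to\infty$ and $b\le N^c$. Among algorithms running in time $2^{N^{2c}}$, finding an $\varepsilon$-alignment on $\mathcal G(N,b,\varepsilon)$ with probability $0.9$ is possible from $e^{(2+o(1))b}$ samples per cluster, and impossible from $e^{(2-\gamma)b}$ samples for any fixed $\gamma>0$.*

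Polynomial time can be excluded under a weaker assumption. Taking $b$ to be a large multiple of $\log k$ in Theorem 4.3, a polynomial-time aligner would solve LWE with polynomial modulus. By [10], this would give a polynomial-time quantum algorithm that approximates the length of the shortest vector in every lattice within a polynomial factor.

## 5 Conclusion

For Gaussian clusters, and under subexponential LWE, the number of look-alike clusters governs the worst-case amount of data that efficient alignment needs. The obstruction is already present at rank four, with correct cluster labels and an exact orthogonal relation between the populations. Our algorithm is a complexity bound and is not intended for practical use. We do not know whether its quasipolynomial factors can be removed for bounded $b$.

---

# Supplementary Materials

## A Conventions and cited results

We write $x\lesssim y$ for $x\le N^{O(1)}y$, with an absolute exponent. A representation $\rho$ is *known to accuracy $\xi$* if we can compute each $\rho(g)$ within $\xi$ in operator norm. Numerical decisions below are made across explicit gaps or with slack in the thresholds, so finite-precision arithmetic suffices. We use five facts.

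**(T1)** $\||X|-|Y|\|_F\le\sqrt2\|X-Y\|_F$ [14]. For $A,B\succeq0$, the distance $\mathcal W_2(\mathcal N(0,A^2),\mathcal N(0,B^2))$ equals $\min_{U\in O(D)}\|A-UB\|_F$. It therefore lies between $\|A-B\|_F/\sqrt2$ and $\|A-B\|_F$.

**(T2)** For Hermitian $X,Y$ and Lipschitz $f$, we have $\|f(X)K-Kf(Y)\|_F\le\operatorname{Lip}(f)\|XK-KY\|_F$. This follows by expanding in eigenbases. In particular, spectral projections are stable across spectral gaps.

**(T3)** Given a permutation group on $p$ points and two colorings, the set of group elements carrying the first coloring to the second is empty or a coset. It can be computed in time $e^{\operatorname{polylog}p}$ [7].

**(T4)** Stabilizer chains, block systems, chief series and their refinements to composition series can be computed in polynomial time for permutation groups (see [15]). In any computable action, the stabilizer of a point can be found in time polynomial in the degree and the orbit length.

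**(T5)** A nonabelian simple primitive group of degree $p$ either has order $p^{O(\log p)}$, or is an alternating group $\operatorname{Alt}(m)$, $7\le m\le p$, acting on subsets of a fixed size [16]. In the second case its natural action can be recovered in polynomial time [17].

## B Proof of Theorem 4.1

### Part 1: Enclosing approximate solutions in a coset

**Lemma B.1.** *There is $F_0=e^{O(\log^3N)}$ with the following property. Let $H\le\operatorname{Sym}(S)$ have orbits of size at most $b$, and let $0<\beta\le1/q$. Let $\rho$ be a unitary representation of $H$ of dimension at most $N^8$, and let $|v|,|v'|\le N$. If $\rho,v,v'$ are known to accuracy $\beta/F_0$, then with $e^{\operatorname{polylog}N}$ operations and evaluations of $\rho$ we can compute a set $\mathcal C$, empty or a coset, such that*
$$\{g:|\rho(g)v-v'|\le\beta\}\subseteq\mathcal C\subseteq\{g:|\rho(g)v-v'|\le qF_0\beta\}.$$

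*Proof.* Every element of $H$ has order dividing $q$. All eigenvalues therefore lie in the group $\mathbb U_q$ of $q$-th roots of unity, whose elements are at least $4/q$ apart. An accuracy well below $1/q$ thus allows us to test exactly whether $\rho(g)$ is scalar, to test whether $\rho(g)=\rho(h)$, and to evaluate one-dimensional characters.

*Step 1: decomposition.* Suppose a representation is known to accuracy $\xi$, with $\xi$ below a sufficiently small inverse power of $N$. We show how to decompose it orthogonally into irreducibles, known to accuracy $\lesssim\xi$.

The averaging map $\mathcal A(X)=\mathbb E_h\,\rho(h)X\rho(h)^*$ is a composition of at most $S$ averages over transversals in a stabilizer chain. Hence it is known to accuracy $\lesssim\xi$.

Maintain invariant orthogonal projections $\Pi_1,\dots,\Pi_r$ that sum to $I$. On Hermitian matrices, $X\mapsto\Pi_j\mathcal A(X)\Pi_j$ is an orthogonal projection. By Schur's lemma, it has rank one exactly when the range of $\Pi_j$ is irreducible. Otherwise, choose a traceless element of its range with unit Frobenius norm. Two consecutive eigenvalues of this element on the range of $\Pi_j$ differ by at least $N^{-16}$. Split $\Pi_j$ at that gap.

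After each split, let $\widetilde\Pi_j$ be the computed approximations. Replace the $\Pi_j$ by the spectral projections of $\mathcal A(\sum_jj\widetilde\Pi_j)$ near the integers $j$. These are exactly invariant and have the same ranks. They are known to accuracy $\lesssim\xi$, with a bound independent of the number of earlier splits. The process ends after at most $N^8$ splits.

*Step 2: making an irreducible representation reducible.* Let $\rho$ be irreducible of dimension $f>1$. We find a subgroup of index $e^{O(\log^2N)}$ on which it is reducible.

In a chief series of $H$, let $U$ be the first term that does not act by scalars, and let $V$ be the preceding term. The elements of $U$ that act by scalars form a normal subgroup of $H$, so they are exactly the elements of $V$.

If $\rho(U)$ is abelian, then $H$ permutes its joint eigenspaces, of which there are at least two. The stabilizer of one has index at most $f$ and acts reducibly. We compute it from the action on the corresponding characters of $U$.

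Otherwise, we find $x\in U\setminus V$ such that $xV$ has at most $e^{O(\log^2N)}$ conjugates under $H$. There are two cases.

- *$U/V$ is abelian.* The preimage in $U$ of the center of $\rho(U)$ is normal in $H$, so it equals $V$. For each $x\in U\setminus V$, some conjugate of $\rho(x)$ therefore equals $\zeta\rho(x)$ with $\zeta\ne1$. This forces $\operatorname{tr}\rho(x)=0$. The images of coset representatives of $V$ in $U$ are then orthogonal, so $|U/V|\le f^2$. Any $x\in U\setminus V$ works.
- *$U/V$ is nonabelian.* It is a product of at most $S^2$ isomorphic simple groups. Take one factor $U_1/V$. In the point stabilizer chain of $U_1$, the first term with a proper image in this factor has an image of index at most $S$. Acting on its cosets, and then on maximal blocks, gives a faithful primitive action of degree at most $S$. By (T5), either the factor has order $S^{O(\log S)}$ and we take any $x\in U_1\setminus V$, or it is alternating and we take a lift of a 3-cycle. In both cases $xV$ has at most $S^{O(\log S)}$ conjugates.

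If two conjugates of $x$ lie in the same coset of $V$, their images differ by a scalar $\zeta$. Taking determinants gives $\zeta^f=1$. Hence $\rho(x)$ also has at most $e^{O(\log^2N)}$ conjugates. Its stabilizer under conjugation is computable by (T4). That stabilizer acts reducibly, because it commutes with the nonscalar matrix $\rho(x)$.

*Step 3: lines with small orbits.* Decompose the original representation. In each irreducible summand $W$, repeatedly apply Step 2, decompose, and keep a smallest summand. The dimension at least halves each time. After $O(\log N)$ rounds we obtain a subgroup $H_W$ of index $e^{O(\log^3N)}$, a character $\chi_W$, and a unit vector $u_W\in W$ with
$$\rho(h)u_W=\chi_W(h)u_W\qquad(h\in H_W).$$
Numerical errors grow by a factor $N^{O(\log N)}$ in total. For sufficiently large $F_0$, all the exact tests above are therefore valid.

Let $\Omega$ be the disjoint union, over the summands $W$, of the sets
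$$(H\times\mathbb U_q)/\!\sim,\qquad(gh,\zeta)\sim(g,\zeta\chi_W(h))\quad(h\in H_W).$$
The groups $H$ and $\mathbb U_q$ act on $\Omega$, and their actions commute. The second action is free and has $\Lambda=\sum_W[H:H_W]\le e^{O(\log^3N)}$ orbits.

For $\omega=[g,\zeta]$, put $u_\omega=\zeta\rho(g)u_W$. Define the *readings* $z(\omega)=v^*u_\omega$ and $z'(\omega)=v'^*u_\omega$. Schur's lemma gives
$$\sum_{g\in H/H_W}\rho(g)u_Wu_W^*\rho(g)^*=\frac{[H:H_W]}{\dim W}\Pi_W\succeq\Pi_W,$$
where the inequality holds because these vectors span $W$. Also, $z'(g\omega)-z(\omega)=(v'-\rho(g)v)^*u_{g\omega}$. Therefore
$$\max_\omega|z'(g\omega)-z(\omega)|\le|\rho(g)v-v'|\le\sqrt\Lambda\,\max_\omega|z'(g\omega)-z(\omega)|.\tag{2}$$

*Step 4: rounding the readings.* For each of $z$ and $z'$, compute one reading per $\mathbb U_q$-orbit within $\beta$, and extend by multiplication with $\mathbb U_q$. Call the $2\Lambda$ representative values $z_a$, and put $\beta'=3\beta$.

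Join $a$ and $a'$ if $|z_a-\zeta z_{a'}|\le\beta'$ for some $\zeta\in\mathbb U_q$. In each connected component choose a root $o$. A spanning tree gives $\zeta_a\in\mathbb U_q$ with
$$|z_a-\zeta_az_o|\le2\Lambda\beta'.$$
If $|z_o|\le2q\Lambda\beta'$, give every reading in the component the color *blank*. Otherwise, give $\zeta z_a$ the color $(o,\zeta\zeta_a)$.

Two computed readings within $\beta'$ of each other receive the same color. Indeed, they belong to the same component. If it is not blank, their assigned roots of unity differ by at most $(4\Lambda+1)\beta'/|z_o|<4/q$, and so coincide. Conversely, two computed readings of the same color differ by at most $8q\Lambda\beta'$.

Let $\mathcal C$ be the set of elements of $H$ carrying the coloring from $z$ to the coloring from $z'$. By (2), it contains every $g$ with $|\rho(g)v-v'|\le\beta$. Again by (2), all its elements satisfy $|\rho(g)v-v'|\le26q\Lambda^{3/2}\beta$.

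To compute $\mathcal C$, consider each maximal prime power $r$ dividing $q$. Color $\Omega/\mathbb U_{q/r}$ by replacing $(o,\zeta)$ with $(o,\zeta^{q/r})$. The integers $q/r$ have greatest common divisor one, so these colorings jointly determine the original one. Apply (T3) to the union of these quotients and $[S]$, which has at most $b^2\Lambda+S$ points. ∎

### Part 2: Doubling the word length

**Lemma B.2.** *The word signatures have the following properties.*

*(a) $d_L(\pi)\le\sqrt2L\operatorname{cost}(\pi,R)$ for every $R\in O(D)$.*

*(b) If $P$ is an orthogonal projection and $Q=P\otimes P$, then*
$$\|\Xi_{2L}-Q\Xi_{2L}Q\|_F\le4D\|(I-P)\Xi_L\|_F.$$

*(c) Inner products between columns of matrices of the form $gT_L$ or $gT'_L$ can be computed in $\operatorname{poly}(N,\log L)$ arithmetic operations.*

*Proof.* (a) Relabel and rotate so that $\pi$ and $R$ are identities, and call the cost $\eta$. The square root is $2^{-1/2}$-Lipschitz on $[1/2,1]$, so (T2) gives $\|K_0-K_0'\|_F\le\eta/\sqrt{2S}$. Thus $\sum_{i\ge0}\|K_i-K_i'\|_F^2\le\eta^2$. Telescoping each word and using (1) gives $\|T_L-T_L'\|_F\le L\eta$. Now apply (T1).

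(b) We have $T_{2L}=(T_L\otimes T_L)\Delta$, where $\Delta$ is the adjoint of matrix multiplication and $\|\Delta\|=\sqrt D$. Hence
$$\|(I-Q)\Xi_{2L}\|_F=\|(I-Q)T_{2L}\|_F\le2D\|(I-P)T_L\|_F=2D\|(I-P)\Xi_L\|_F.$$
The claim follows because $\Xi_{2L}$ is symmetric.

(c) The entries of $T_L'^\top gT_L$ are, in another order, the entries of $(\sum_{i\ge0}K'_{g(i)}\otimes K_i)^L$. Use repeated squaring. The other cases are identical. ∎

**Lemma B.3.** *Let $0<\beta\le\min(\delta,1/q)$. Suppose that a coset of class-preserving permutations contains $\pi^\star$, that $d_L\le\delta$ on this coset, and that $d_{2L}(\pi^\star)\le\beta$. With probability at least $1-\alpha$ we can find a subcoset containing $\pi^\star$ on which*
$$d_{2L}\le40D^2\delta+qF_0\beta.$$
*The running time is $\operatorname{poly}(1/\beta,1/\alpha,\log L)\,e^{\operatorname{polylog}N}$.*

*Proof.* Relabel the $B_i$ so that the coset is a group $H$. The average $\overline\Xi=\mathbb E_{h\in H}\,h\Xi_Lh^{-1}$ commutes with $H$ and satisfies
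$$\|\overline\Xi-\Xi_L'\|_F\le\delta,\qquad\|\overline\Xi-\Xi_L\|_F\le2\delta.$$
In particular, at most $D^2$ of its eigenvalues exceed $\delta$.

Let $P$ be its spectral projection above a threshold $\theta\in[2\delta,3\delta]$, to be chosen below. Then $P$ commutes with $H$ and has rank at most $D^2$. Both $(I-P)\Xi_L$ and $(I-P)\Xi'_L$ have operator norm at most $5\delta$, and therefore Frobenius norm at most $5D\delta$.

Let $E$ be an isometry onto the range of $P$, and define
$$\rho(h)=(E^\top hE)^{\otimes4},\qquad v=\operatorname{vec}\big((E\otimes E)^\top\Xi_{2L}(E\otimes E)\big).$$
Define $v'$ in the same way from $\Xi'_{2L}$. Then $\rho$ is an exact representation of dimension at most $D^8$. By Lemma B.2(b),
$$|\rho(h)v-v'|\le d_{2L}(h)\le|\rho(h)v-v'|+40D^2\delta\qquad(h\in H).\tag{3}$$
The first inequality has no error term, so $|\rho(\pi^\star)v-v'|\le\beta$. Lemma B.1 and the second inequality now give the required subcoset, provided that we can supply $\rho,v,v'$ to accuracy $\beta/F_0$.

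For this, draw $p$ uniform elements of $H$, and let $\widehat\Xi$ be the corresponding empirical average. Since $\mathbb E\|\widehat\Xi-\overline\Xi\|_F^2\le D/p$, the choice $p=\lceil D/(\alpha\xi^2)\rceil$ makes the error at most $\xi$ with probability at least $1-\alpha$.

Take $\xi=\beta^2/(N^{C_1}F_0)$ for a large constant $C_1$. At most $D^2$ eigenvalues of $\widehat\Xi$ exceed $2\delta$, so we can choose $\theta$ at distance at least $\delta/(4D^2)$ from its spectrum. Let $\widehat E$ be an isometry onto its spectral subspace above $\theta$, and take $E$ to be the polar factor of $P\widehat E$. By (T2), $\|E-\widehat E\|\lesssim\xi/\delta$. Substituting $\widehat E$ for $E$ therefore gives the required accuracy, simultaneously for all $h$.

Finally, these computations are small. Within $\xi$ in operator norm, $\Xi_L$ equals $T_L(T_L^\top T_L+\xi^2I)^{-1/2}T_L^\top$, and likewise for the other signatures. We can thus compute $\widehat E$ from the Gram matrix of the $pD^2$ columns of the sampled matrices $hT_L$. All remaining products follow from Lemma B.2(c) and $T_{2L}=(T_L\otimes T_L)\Delta$. ∎

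### Part 3: Recovering the orthogonal map

In this part the correspondence is fixed and relabeled as the identity. Write $\partial X=(B_iX-XA_i)_{i\in[S]}$, with the Frobenius norm on tuples. Thus $\operatorname{cost}(\mathrm{id},R)=\|\partial R\|_F$.

Call a family of $r\times r$ matrices $(X_j)$ *substochastic* if $\sum_jX_j^\top X_j\preceq I$ and $\sum_jX_jX_j^\top\preceq I$. Its *deficit* is $r-\sum_j\|X_j\|_F^2$, and its *residual* is $(\sum_j\|\partial X_j\|_F^2)^{1/2}$. These notions depend only on $\sum_j\operatorname{vec}(X_j)\operatorname{vec}(X_j)^\top$. By factoring that matrix, we may always assume that the family has at most $r^2$ members.

**Lemma B.4.** *There is an absolute constant $C_2$ such that, if $d_L(\mathrm{id})\le N^{-C_2}$, we can compute a substochastic family of $D\times D$ matrices with deficit at most $1/4$ and residual $\lesssim L^{-1/4}$.*

*Proof.* Drop the subscript $L$, and put $\delta=d_L(\mathrm{id})$. Let $G=[T,T']^\top[T,T']$, which is computable by Lemma B.2(c). Let $Z$ be $\sqrt2$ times the lower-left $D^2\times D^2$ block of $G^{1/2}$. Use row-major vectorization, and write $Z=\sum_{a,a'}X_{aa'}\otimes e_ae_{a'}^\top$. We show that a rescaling of $(X_{aa'})$ works.

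To bound the residual, put $\mathbf K_i=(K_i\oplus K_i')\otimes I$ and $\Phi(Y)=\sum_{i\ge0}\mathbf K_iY\mathbf K_i$. The map $\Phi$ is self-adjoint. It is positive semidefinite, because $\mathbf K_0\succeq I/\sqrt2$ and $\sum_{i\ge1}\|\mathbf K_i\|^2\le1/2$. Moreover,
$$\langle Y,Y-\Phi(Y)\rangle=\tfrac12\sum_i\|[\mathbf K_i,Y]\|_F^2,$$
so its spectrum lies in $[0,1]$. We have $G=\Phi^L(uu^\top)$ for $u=(\operatorname{vec}I,\operatorname{vec}I)$. Therefore
$$\sum_i\|[\mathbf K_i,G]\|_F^2\le8D^2\max_{0\le x\le1}x^{2L}(1-x)\le\frac{4D^2}{L}.$$
In an eigenbasis of $G$, the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$ and Cauchy–Schwarz give
$$\|[\mathbf K_i,G^{1/2}]\|_F^2\le\|\mathbf K_i\|_F\,\|[\mathbf K_i,G]\|_F.$$
Taking lower-left blocks shows that the residual is $\lesssim L^{-1/4}$.

For the deficit, let $\|\cdot\|_*$ denote the nuclear norm. Then
$$\min_{J\in O(D^2)}\|T'-TJ\|_F^2=2D-2\|\Xi\Xi'\|_*\le2D-2\operatorname{tr}(\Xi\Xi')=\delta^2.$$
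Fix a minimizer $J$. Replacing $T'$ by $TJ$ in the definition of $Z$ gives $Z_0=J^\top|T|$, and (T1) gives $\|Z-Z_0\|_F\le2\delta$. It follows that
$$\|Z^\top Z-T^\top T\|_F+\|ZZ^\top-T'^\top T'\|_F\lesssim\delta.$$
Take the partial trace over the second tensor factor and use (1). Both $\sum X_{aa'}^\top X_{aa'}$ and $\sum X_{aa'}X_{aa'}^\top$ are within $N^{O(1)}\delta$ of $I$. Rescaling by $1-N^{O(1)}\delta$ completes the proof. ∎

The next lemma is a matrix analogue of completing a matching along alternating paths.

**Lemma B.5.** *From a substochastic family of $D\times D$ matrices with deficit at most $1/4$ and residual $\kappa$, we can compute $R\in O(D)$ with $\|\partial R\|_F\le N^{O(\log N)}\kappa$, using polynomially many operations.*

*Proof.* We describe one round, in dimension $1\le r\le D$ and with deficit at most $1/2$.

*Matching a constant fraction of the space.* Let $Z=\sum_js_jX_j$, where the $s_j$ are four-wise independent signs from a sample space of polynomial size. Then $\mathbb E\operatorname{tr}(Z^\top Z)\ge r/2$. In the expansion of $\mathbb E\operatorname{tr}((Z^\top Z)^2)$, each of the three pairings contributes at most $r$. For the crossed pairing, use
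$$\sum_{j,l}\operatorname{tr}\big((X_j^\top X_l)^2\big)\le\sum_{j,l}\|X_j^\top X_l\|_F^2\le r.$$
The terms counted more than once are nonnegative, so $\mathbb E\operatorname{tr}((Z^\top Z)^2)\le3r$. By the Paley–Zygmund inequality, some choice of signs gives at least $r/48$ singular values that are at least $1/2$. Every choice satisfies $\|\partial Z\|_F\le r\kappa$.

Choose a gap of length at least $1/(4r+4)$ in the singular values inside $[1/4,1/2]$. Replace the singular values above it by one and the others by zero. This gives a partial isometry $W$ of rank at least $r/48$. Applying (T2) to the symmetric dilation of $Z$ gives $\|\partial W\|_F\lesssim\kappa$.

Put $P=I-W^\top W$ and $Q=I-WW^\top$. The commutators $[A_i,P]$ and $[B_i,Q]$ have Frobenius norm $\lesssim\kappa$.

*Passing to the unmatched spaces.* Let $\tau=4D^2$, and consider all matrices
$$Y=Q\,X_{j_t}W^\top X_{j_{t-1}}\cdots W^\top X_{j_0}P,\qquad0\le t<\tau.$$
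Define $\mathcal X(\Theta)=\sum_jX_j\Theta X_j^\top$, $\Theta_0=P$ and $\Theta_{t+1}=W^\top\mathcal X(\Theta_t)W$. By induction, every partial sum of the $\Theta_t$ is at most $P+W^\top W=I$. Hence
$$\sum YY^\top=Q\,\mathcal X\Big(\sum_{t<\tau}\Theta_t\Big)Q\preceq Q.$$
The same argument applied to transposes gives $\sum Y^\top Y\preceq P$. So the new family is substochastic between the ranges of $P$ and $Q$.

With $\Gamma=I-\sum_jX_j^\top X_j$, we have
$$\operatorname{tr}\Theta_t=\operatorname{tr}(\Gamma\Theta_t)+\operatorname{tr}(Q\mathcal X(\Theta_t))+\operatorname{tr}\Theta_{t+1}.$$
Thus the traces are nonincreasing. Their sum is at most $r$, so $\operatorname{tr}\Theta_\tau\le r/\tau$. Summing the identity over $t<\tau$ gives
$$\operatorname{tr}P-\sum\|Y\|_F^2\le\operatorname{tr}\Gamma+r/\tau.$$
The deficit therefore increases by at most $1/(4D)$.

Expand $\partial Y$ by the product rule, which gives $O(\tau)$ terms. In each term, summing squared norms over the undifferentiated factors cannot increase the bound, by substochasticity. The new residual is thus $\lesssim\kappa$. This remains true after compressing $A_i$ to the range of $P$ and $B_i$ to the range of $Q$. We can compute $\sum Y\otimes Y$ with $O(\tau)$ matrix products, so the family need not be listed.

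*Recursion.* Let $R_1$ be the isometry from the range of $P$ to the range of $Q$ found recursively, and set $R=W+R_1$. Its error is at most the error of $R_1$ for the compressed matrices, plus $N^{O(1)}\kappa$. There are at most $\min(D,O(\log D))$ rounds. Hence the deficit never exceeds $1/2$, and the total loss is $N^{O(\log N)}$. ∎

### Putting everything together

Let $\eta=1/(qF)$. Choose $\ell=O(\log^2N+\log(1/\varepsilon))$ so that the error $N^{O(\log N)}2^{-\ell/4}$ from Lemmas B.4 and B.5 is at most $\varepsilon$. Set
$$\beta=\sqrt2\,2^\ell\eta,\qquad\delta_t=(41D^2)^t\,qF_0\beta.$$
If the constant in $F$ is large enough, then $\beta\le1/q$ and
$$\delta_\ell=\sqrt2\,(82D^2)^\ell F_0/F\le N^{-C_2}.$$
By Lemma B.2(a), $d_{2^t}(\pi^\star)\le\beta$ for all $t\le\ell$.

Apply Lemma B.1 to the group of class-preserving permutations, acting by conjugation on $\Xi_1$ and $\Xi_1'$. This gives a coset containing $\pi^\star$ on which $d_1\le\delta_0$. Then apply Lemma B.3 a total of $\ell$ times, with $\alpha=1/(100\ell)$. With probability at least $0.99$, the coset after round $t$ contains $\pi^\star$ and satisfies $d_{2^t}\le\delta_t$ for every $t\le\ell$.

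Take any $\pi$ in the last coset, and apply Lemmas B.4 and B.5. The running time follows from $1/\beta\le qF$. ∎

## C Proof of Theorem 4.2

The sample covariance of cluster $i$ can be written as $\widehat\Sigma_i=\Sigma_i^{1/2}\widehat G\Sigma_i^{1/2}$, where $\widehat G$ is the sample covariance of $n$ standard Gaussian vectors. By (T1),
$$\|\widehat\Sigma_i^{1/2}-\Sigma_i^{1/2}\|_F\le\sqrt2\,\|\widehat G^{1/2}-I\|_F\le\sqrt2\,\|\widehat G-I\|_F.$$
This holds for singular $\Sigma_i$ as well. By Chebyshev's inequality, with probability at least $0.99$, all $2S$ means and covariance square roots are estimated with error $\lesssim n^{-1/2}$. Work on this event.

Join two of the $2S$ clusters when their estimated vectors $\lambda$ are within $\varepsilon/(4S)$. For $n\ge(qF)^2$, true partners are joined, and the true vectors in any connected component are within $\varepsilon$ of each other. Each component therefore has equally many source and target clusters, and at most $b$ of each. After relabeling the targets, the components give classes that $\pi^\star$ preserves.

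Represent cluster $i$ by
$$A_i=\frac14\begin{pmatrix}\widehat\Sigma_i^{1/2}&\widehat m_i\\\widehat m_i^\top&0\end{pmatrix},$$
and define $B_i$ likewise. Add a singleton class $A_{S+1}=B_{S+1}=e_{D+1}e_{D+1}^\top$. The pair $(\pi^\star,R^\star\oplus1)$ has cost $\lesssim n^{-1/2}$. After enlarging the constant in $F$, Theorem 4.1 applies with $N+1$ in place of $N$ and with accuracy $\varepsilon'=\varepsilon/N^{C_3}$, where $C_3$ is a large constant.

Let $(\pi,\widetilde R)$ be its output, in which $\pi$ is class-preserving by construction. The added matrix forces $\widetilde Re_{D+1}=\pm e_{D+1}+O(\varepsilon')$. Replacing $\widetilde R$ by $-\widetilde R$ if necessary, we may take the plus sign. The polar factor $R$ of its upper-left block then satisfies $\|\widetilde R-R\oplus1\|_F\lesssim\varepsilon'$. Thus $(\pi,R)$ matches the true means and covariance square roots with error $\lesssim\varepsilon'$. By (T1), it is an $\varepsilon$-alignment.

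Without a time bound, minimize the cost over all $\widetilde R$ and all permutations fixing $S+1$. The minimum is $\lesssim n^{-1/2}$, so the same argument needs only $n=N^{O(1)}\varepsilon^{-2}$. ∎

## D Proof of Theorem 4.3 and Corollary 4.4

### Part 1: The clusters

Let $M=3kb$ be the number of equations. List as $t=1,\dots,\tau$ the pairs $(j_t,r_t)$, where $j_t\in[k]$ and $r_t$ is a maximal prime power dividing $q$. Then $r_t\le b$ and $\tau\le kb$. Put
$$\omega_{l,t}=\exp(2\pi\mathrm i\,a_{l,j_t}/r_t).$$
By the Chinese remainder theorem, tuples $g\in\prod_t\mathbb Z_{r_t}$ correspond bijectively to vectors $s(g)\in\mathbb Z_q^k$ through $s(g)_j=\sum_{t:j_t=j}g_tq/r_t$. Under this correspondence,
$$\prod_t\omega_{l,t}^{g_t}=\exp\big(2\pi\mathrm i\langle a_l,s(g)\rangle/q\big).\tag{4}$$

The ambient space is the orthogonal sum of real planes $\mathbb Ce_{l,t}$, for $l\in[M]$ and $0\le t\le\tau$, and lines $\mathbb Rf_{t,x}$, for $t\in[\tau]$ and $x\in\mathbb Z_{r_t}$. Let $\Pi_{l,t}$ be the projection onto $\mathbb Ce_{l,t}$. For $|z|=1$, let $\Gamma_l(t',t;z)$ be the projection onto the real plane $\{ue_{l,t'}+zue_{l,t}:u\in\mathbb C\}$. We use the following matrices.

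| Type | One class for each | Matrices in the class | Rank |
|---|---|---|---|
| Anchor | $(l,t)$, $t\ge0$ | $\Pi_{l,t}$ | 2 |
| Label | $t\ge1$ | $f_{t,x}f_{t,x}^\top$, for $x\in\mathbb Z_{r_t}$ | 1 |
| Link | $(l,t)$, $t\ge1$ | $\Gamma_l(t-1,t;\omega_{l,t}^x)+f_{t,x}f_{t,x}^\top$, for $x\in\mathbb Z_{r_t}$ | 3 |
| Closure | $l$ | $\frac12\big(\Pi_{l,0}+\Pi_{l,\tau}+\Gamma_l(0,\tau;z_l)\big)$ | 4 |

The source has $z_l=1$. The target has $z_l=z_l^\star:=\exp(2\pi\mathrm i\langle a_l,s\rangle/q)$. All other matrices are the same on both sides. Counting gives $S,D\le10k^2b^3\le N$.

Each matrix has norm one. Multiply those in the $h$-th class by $1/2+h/(2N)$, and associate with each resulting matrix $A$ the cluster $\mathcal N(0,A^2)$. Norms in different classes differ by at least $1/(2N)$, so the ambiguity is at most $b$.

The source and target are exactly congruent. To see this, take $g$ with $s(g)=s$. Multiply each plane $\mathbb Ce_{l,t}$ by $\prod_{t'\le t}\omega_{l,t'}^{g_{t'}}$, and send $f_{t,x}$ to $f_{t,x+g_t}$. This orthogonal map fixes the anchors and permutes the labels and links. By (4), it carries the source closures to the target closures. Hence the instance belongs to $\mathcal G(N,b,N^{-2})$.

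### Part 2: Every alignment reveals the secret

Let $(\pi,R)$ be an $\varepsilon$-alignment with $\varepsilon=N^{-2}$. By (T1), it matches each matrix within $O(\varepsilon)$. In particular, $\pi$ preserves the classes.

The anchors show that the restriction of $R$ to $\mathbb Ce_{l,t}$ is within $O(\varepsilon)$ of a map $R_{l,t}\in O(2)$ of that plane. Let $g_t$ be the index of the label to which $\pi$ sends label $(t,0)$. Then $Rf_{t,0}=\pm f_{t,g_t}+O(\varepsilon)$. Consequently, for every $l$, link $(l,t,0)$ must be sent to link $(l,t,g_t)$.

Applying $R$ to $ue_{l,t-1}+ue_{l,t}$ now gives
$$R_{l,t}=\omega_{l,t}^{g_t}R_{l,t-1}+O(\varepsilon).$$
After subtracting the anchors, the closure similarly gives $R_{l,\tau}=z_l^\star R_{l,0}+O(\varepsilon)$. Combining these relations with (4),
$$\Big|\exp\big(2\pi\mathrm i\langle a_l,s(g)-s\rangle/q\big)-1\Big|=O(\tau\varepsilon)=O(1/N).$$
For large $k$, every number $\langle a_l,s(g)-s\rangle/q$ is therefore within $1/10$ of an integer.

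For a fixed nonzero $u\in\mathbb Z_q^k$, the number $\langle a_l,u\rangle/q$ is uniform on a nontrivial finite subgroup of $\mathbb R/\mathbb Z$. It is within $1/10$ of zero with probability at most $1/2$. By a union bound, no nonzero $u$ passes all $M$ tests, except with probability $q^k2^{-M}\le2^{-kb}$. Outside this event, every $\varepsilon$-alignment gives $s(g)=s$.

### Putting everything together

Given the LWE equations, we can sample every cluster except the target closures. For these we use $z_l=\exp(2\pi\mathrm i\,y_l/q)$, which is within $2\pi k/q$ of $z_l^\star$.

The true and simulated closures are supported on the same four-dimensional subspace, where their covariance eigenvalues lie in $[1/16,1]$. Their Kullback–Leibler divergence is therefore $O(k^2/q^2)$. Over all samples, the divergence is
$$O(nMk^2/q^2)=O(k^3b/N^2)=O(1/k).$$
By Pinsker's inequality, running the aligner on the simulated samples returns an alignment of the true instance with probability at least $0.9-O(k^{-1/2})$. By Part 2, its permutation reveals $s$ with probability at least $0.8$ for large $k$. This proves Theorem 4.3.

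For Corollary 4.4, take $c=\min(c_0,1)/10$. Theorem 4.2 uses $q^2e^{O(\log^3N)}=e^{(2+o(1))b}$ samples and time $e^{O(b)+\operatorname{polylog}N}\le2^{N^{2c}}$.

For the converse, take $k=\lfloor N^{1/4}\rfloor$. For large $N$,
$$10k^2b^3\le N,\qquad k^2\le q\le2^{k^{c_0}},\qquad e^{(2-\gamma)b}\le q^2/N^2.$$
All $3kb$ Gaussian errors have magnitude at most $k$ with probability $1-o(1)$. An aligner using $e^{(2-\gamma)b}$ samples and time $2^{N^{2c}}$ would thus solve LWE in time $2^{O(N^{2c})}<2^{k^{c_0}}$ by Theorem 4.3, contrary to the assumption. ∎
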